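# Fair Leader Election for Rational Agents in Asynchronous Rings with Near-Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to elect a uniformly random leader on an asynchronous unidirectional ring of $n$ processors when a coalition of $k$ rational agents may deviate. The model is that of Yifrach and Mansour. The set of ids is known, and the coalition is fixed in advance, is computationally unbounded, and has neither clocks nor side channels. Their protocol withstands $\Theta(\sqrt n)$ agents and sends $\Theta(n^2\log n)$ bits.

For every fixed $\delta>0$, we give an explicit protocol in which no coalition of $(\frac12-\delta)n$ agents gains more than $\epsilon$, and whose honest executions send $O(n\log n\cdot\log^{10}\frac1\epsilon)$ bits in expectation. For fixed $\epsilon$ this is $O(n\log n)$, which is optimal even when nobody deviates. More generally, the protocol handles every $k<n/2$ with $n\log n\cdot\mathrm{poly}(\Delta,\log\frac1\epsilon)$ bits, where $\Delta=n/(n-2k)$.

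Our protocol is a token protocol, meaning that only one message is in transit at a time. We show that every token protocol with $\epsilon\le\frac1{10}$ needs $\Omega(n\sqrt\Delta)$ bits. At the largest possible resilience this is $\Omega(n^{3/2})$.

## 1 Introduction

A processor that runs a distributed protocol may care about its result. In leader election it may want to win, or to have an ally win, and it may cooperate with others to that end. A *fair* leader election protocol elects each processor with equal probability. It is *resilient* if no coalition profits from deviating, assuming that nobody prefers a failed election to a successful one.

The asynchronous unidirectional ring is a difficult network for this problem. Suppose that every processor sends a random number around the ring, and the sum determines the leader. A single cheater can wait for the other numbers before choosing its own. Abraham, Dolev and Halpern [1] prevent this by delaying each number at each hop. Yifrach and Mansour [18] showed that $O(\sqrt[3]n)$ well-placed processors defeat these delays, and designed a protocol that withstands $\Theta(\sqrt n)$. No protocol withstands $\lceil n/2\rceil$ [1, 18].

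In both protocols every processor sends a value around the whole ring, so both use $\Theta(n^2)$ messages. We ask whether resilience has to be this expensive.

The usual way to save communication is to delegate the decision to a small random committee. On a ring this appears to make matters worse. A linear-size coalition can sit between every two committee members. It can read and alter all their messages, let one member run far ahead of another, and show each member a different committee.

We show that a committee can nevertheless protect itself. The adversaries must also communicate through the honest members, and the members control both the number and the length of the messages they forward.

**Our Contributions:** The cost of a protocol is the expected number of bits sent when everyone is honest. Resilience is up to an additive gain $\epsilon>0$, in the model of [18], which is recalled in Section 2. Let $\Delta=n/(n-2k)$.

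- We present `PulseLead`, an explicit fair leader election protocol that is $\epsilon$-$k$-resilient for any given $k<n/2$. Its cost is $O\big(n\log n\,(\Delta^2\log\frac\Delta\epsilon)^{10}\big)$ (Theorem 4.1). For $k=0.49n$ and inverse-polynomial $\epsilon$, it sends $O(n\log^2n)$ messages and $n\,\mathrm{polylog}\,n$ bits in expectation. For $k=\lceil n/2\rceil-1$, its communication and computation are polynomial in $n$ and $\log\frac1\epsilon$.
- For fixed $\delta,\epsilon>0$, the optimal cost of $\epsilon$-resilience to $(\frac12-\delta)n$ agents is $\Theta(n\log n)$ (Corollary 5.2). Thus protection against 49% of the ring costs only a constant factor more than no protection.
- For $\epsilon\le\frac1{10}$, every $\epsilon$-$k$-resilient token protocol has cost $\Omega(n\sqrt\Delta)$ (Theorem 5.1). Hence, for inverse-polynomial $\epsilon$, token protocols of near-linear cost exist exactly when $n-2k\ge n/\mathrm{polylog}\,n$.

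**Our Techniques:** As in [18], a processor sends random challenges around the ring and waits for their return. The new ingredient is to group challenges into *pulses* of three types: a few long challenges, more challenges of medium length, and many short ones. A processor running one type cannot carry the challenges of another type, because it sends either too few messages or too few bits.

Changing the type at every pulse therefore keeps the honest members within one pulse of each other, however many adversaries there are. The cost of a pulse does not grow as the protocol proceeds. The same mechanism gives agreement: if every member spells out a string by its sequence of types, two members with different strings cannot both finish.

Next, we create keys between the two halves of the committee. A key is extracted from two long strings that travel along complementary arcs. We order the deliveries so that, once a member receives a string, it never again forwards enough bits to leak it. With these keys the committee commits to its random values before opening them.

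For the lower bound we track what two nearly opposite links reveal about the leader. Resilience forces this information to arrive on the link that enters the shorter arc. As the two links move around the ring, the shorter arc changes sides $\Omega(\Delta)$ times. An entropy inequality limits how many such changes one lap of the token can support.

### 1.1 Related Work

The closest works consider the same problem on the same network.

- Abraham et al. [1] introduce the protocol `A-LEAD`$^{\tt uni}$ and prove impossibility for coalitions of half the network. For complete networks they reach this threshold with Shamir's secret sharing [15], using the private links. Afek et al. [2] reorganize the ring protocol into building blocks.
- Yifrach and Mansour [18] prove that `A-LEAD`$^{\tt uni}$ withstands $\Omega(\sqrt[4]n)$ agents. Their protocol `PhaseAsyncLead` withstands $\Theta(\sqrt n)$ agents with bias $n^{-\sqrt n}$, and relies on a non-explicit random function. We know of no published improvement. Their validation values, and their observation that synchronization is the central issue, are our starting point.

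Communication has been reduced in other models. Committee-based election in the full-information model appears in Feige [9] and King et al. [14]. Clementi et al. [7] obtain rational fair consensus with $O(n\log^3n)$ bits against $o(n/\log n)$ agents, in a synchronous complete network. Bartusek et al. [4] combine a self-elected committee with equality tests for secure computation with abort. Our selection phase follows that pattern. These works have a broadcast channel or direct links between honest parties, which the ring lacks. Classical synchronizers [3] assume that all processors are honest.

Several of our other tools are standard. Secrets that are hidden from parties with bounded communication appear in [6, 8]. Lemma A.4 is a form of the leftover hash lemma [12] with an almost universal family, as in [17]. The pairwise masks are Chaum's [5], and the commitment is a dual form of Shamir's scheme. In the lower bound, the attack is the familiar one of sampling messages conditioned on the desired outcome (see [10]), and the entropy argument is related to bounds for network coding on directed cycles [11].

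## 2 Model

There are $n\ge3$ processors with ids $[n]$, placed in an arbitrary order on a unidirectional ring. Processor $1$ is the *origin*. Messages are nonempty bit strings, and links are reliable, FIFO and asynchronous.

Each processor wakes up once, before receiving anything, and afterwards acts only when a message arrives. When it acts, it sends finitely many messages and may terminate with an output. Its behavior depends only on its id, its random tape and the messages it has received. In particular, **there are no clocks and no side channels**. Our protocol depends on this feature of the model of [18].

The *outcome* is $j\in[n]$ if all processors terminate with output $j$, and is `FAIL` otherwise. To *abort* is to terminate with output $\bot$. In a **fair leader election** (FLE) protocol, the outcome of an honest execution is exactly uniform on $[n]$. A *rational utility* maps outcomes to $[0,1]$ and maps `FAIL` to $0$.

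In a *deviation*, the members of a coalition $C$ run arbitrary strategies and everyone else is honest. The coalition is chosen before the execution. Its members, the *adversaries*, have unlimited computational power, know the order of the ring, and may share random bits.

**Definition 2.1.** A protocol is **$\epsilon$-$k$-resilient** if, for all rational utilities and every deviation of a nonempty coalition of at most $k$ processors, some member of the coalition gains at most $\epsilon$ in expected utility.

**Definition 2.2.** The **cost** of a protocol is the expected total number of bits sent in an honest execution. In a **token protocol**, the origin sends one message on waking up, no other processor sends on waking up, and every incoming message is answered by at most one message.

For example, `A-LEAD`$^{\tt uni}$ is a token protocol. Logarithms are to base $2$. Since each processor has one incoming link, the ring is a deterministic process network in the sense of Kahn [13], and the following standard fact applies.

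**Fact 2.3.** Fix all random tapes. The sequence of messages leaving an arc is a function of the sequence entering it, and this function preserves the prefix order. All maximal executions put the same sequences on the links, and all partial executions put prefixes of these sequences. The same holds if some processors are paused at prescribed points of their programs.

Thus the outcome does not depend on the schedule. To speak of time, we fix any deterministic scheduling rule.

## 3 Synchronization and Agreement on an Asynchronous Unidirectional Ring

In this section some processors are *members* and the others only relay. The members have common integer parameters $M,\kappa,\rho$. Each member believes that there are $m\le M$ members and that it holds a certain *seat* in $[m]$. When everyone is honest, the seats are in ring order and the origin has seat $1$. The lemmas below do not assume that these beliefs are consistent, and they do not bound the number of adversaries.

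In a *lap*, seat $1$ sends a message and then receives one, and every other seat receives a message and then sends one. A member always knows the length of the message it expects, and aborts on any other length.

> **Exchange$(x)$.** In a first lap, seat $1$ sends its value and each later seat appends its own. Seat $1$ receives a table of $m$ values, each of length $|x|$, and the table is passed around in a second lap. On first receiving the complete table, a member aborts unless its own entry is $x$.

In an exchange a member sends two messages, each of at most $M|x|$ bits.

A *challenge* of length $\ell$ is an exchange of a fresh uniform $\ell$-bit string. Its *window* is the period from sending the string until checking it. A challenge of $h$ **bypasses** another processor $g$ if the check succeeds although $g$ sends at most $\ell/4$ bits during the window.

**Lemma 3.1.** Under every deviation, and given the execution until its window opens, a challenge of length $\ell$ by an honest member $h$ bypasses $g$ with probability at most $2^{-\ell/2}$.

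*Proof.* Fix all randomness except the challenge string $X$. The execution until the window opens does not depend on $X$. It determines what $g$ has sent so far, and which part of which incoming message $h$ will compare with $X$. Apply Fact 2.3 to the arc from $g$ to $h$. That part of the message, once it has arrived, is determined by the sequence that $g$ sent during the window. So each such sequence serves at most one value of $X$.

There are $2^{2j-1}$ sequences of nonempty strings of total length $j\ge1$. Hence there are at most $2^{\ell/2}$ sequences of total length at most $\ell/4$. ∎

> **Pulse.** A pulse of type $\tau\in\{1,2,3\}$ consists of $\rho^\tau$ successive challenges, each of length
> $$\ell_\tau=2\kappa(M\rho^2)^{3-\tau}.$$
> Each member keeps a current type, initially $3$. The call **Pulse$(0)$** advances the type cyclically by one, and **Pulse$(1)$** advances it by two. Either call then performs a pulse of the new type.

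Consecutive pulses of a member have different types, and its sequence of types determines the arguments of its calls.

**Lemma 3.2.** Let $g,h$ be distinct honest members. Suppose that each sends at most $\rho/4-4$ messages before its first pulse, and at most that many between consecutive pulses. Consider an execution in which no challenge of one bypasses the other. For every $s$, when the first of them completes its $s$-th pulse, the other has begun its $s$-th pulse, and the two pulses have the same type.

*Proof.* We use induction on $s$. Say that $h$ is the first to complete pulse $s$, and let $\tau$ be the type of that pulse. Give a message of length $j$ the weight $\min(1,j/\ell_\tau)$. The pulse has $\rho^\tau$ disjoint windows, and in each of them $g$ sends weight more than $1/4$. So $g$ sends weight more than $\rho^\tau/4$ while $h$ performs the pulse.

On the other hand, an entire pulse of type $\tau'\ne\tau$ has weight at most $2\rho^{\tau-1}$. If $\tau'<\tau$, this bounds its number of messages. If $\tau'>\tau$, its weight is at most
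$$2\rho^{\tau'}\cdot\frac{M\ell_{\tau'}}{\ell_\tau}=2\rho^{\tau'}M(M\rho^2)^{-(\tau'-\tau)}\le2\rho^{\tau-1}.$$

If $s>1$, then by induction $g$ had begun pulse $s-1$ before $h$ began pulse $s$. That pulse of $g$ has the type of pulse $s-1$ of $h$, which is not $\tau$. Also, $g$ does not complete pulse $s$ before $h$ does. So the messages in question belong to pulse $s-1$ of $g$ (if there is one), to the gap before its pulse $s$, or to its pulse $s$.

If $g$ has not begun pulse $s$, or has begun it with a type other than $\tau$, their weight is at most
$$4\rho^{\tau-1}+\rho/4-4\le\rho^\tau/4.$$
This is a contradiction. ∎

Pulses thus compare strings bit by bit. To compare long strings cheaply we use fingerprints. For a bit string $x$, let $p_x$ be the polynomial over $GF(2^\kappa)$ whose coefficients are the bits of $x$ followed by a leading $1$. Distinct strings give distinct polynomials.

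> **Compare$(x)$.** Draw a uniform point of $GF(2^\kappa)$ and exchange it, obtaining a table $r_1,\dots,r_m$. Form the pairs $(r_j,p_x(r_j))$, and repeat the last pair until there are $M$ pairs. Call Pulse on each of the resulting $2M\kappa$ bits.

Two calls by distinct honest members **collide** if their inputs differ, but their polynomials agree at whichever of their two points was drawn later.

**Lemma 3.3.** Two calls on inputs of length at most $N$ collide with probability at most $N2^{-\kappa}$. Under the assumptions of Lemma 3.2, suppose that both calls follow the same number of pulses, both complete, and they do not collide. Then their inputs are equal.

*Proof.* Both inputs are fixed when the later point is drawn, and two distinct polynomials of degree at most $N$ agree on at most $N$ points. This proves the first statement.

For the second, Lemma 3.2 shows that the two members formed the same list of pairs. Each member checked its own point, so both points occur in this list, and the polynomials agree at both. Since the calls do not collide, the inputs are equal. ∎

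## 4 PulseLead - A Resilient Fair Leader Election Protocol with Near-Linear Communication

Fix $k<n/2$ and $0<\epsilon\le\frac12$. Let $\Delta=n/(n-2k)$, and let $c$ be a sufficiently large even absolute constant.

The committee consists of volunteers, and its size is capped so that adversaries cannot outnumber the honest volunteers. With small probability an honest execution exceeds the cap. Since an honest execution may never fail, the protocol then retries with a larger committee.

For this purpose we define *levels* $t=0,1,\dots$, with
$$M_0=\lceil c\Delta^2\log(\Delta/\epsilon)\rceil,\qquad M_{t+1}=M_t^2,\qquad B_t=c^4M_t^{10}\lceil\log n\rceil,\qquad B_{-1}=0.$$
The last level is the first one with $M_t\ge n$. Let $p_t=1$ at the last level, and $p_t=(1-\frac1{4\Delta})M_t/n$ at the others. Each processor draws one uniform number in $[0,1]$, and *volunteers at level $t$* if this number is at most $p_t$. The origin always volunteers. A volunteer at one level is a volunteer at all higher levels.

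> **Algorithm 1: Selecting the committee.**
>
> 1. For $t=0,1,\dots$, the origin sends a list around the ring. Each volunteer at level $t$ appends its id, unless the list already has $M_t+1$ entries. A processor aborts on a longer or malformed list.
> 2. At the first level where the list returns with between $3$ and $M_t$ entries, the origin draws a uniform offset $r\in[n]$. It sends the *announcement* $(t,\text{list},r)$ around the ring.
> 3. Every processor checks that the announcement directly follows the lap of level $t$; that the list has $m$ distinct ids, with $3\le m\le M_t$, and starts with $1$; and that its own id is listed if and only if it volunteers at level $t$. If so, it *accepts*. Otherwise it aborts.
> 4. A processor that accepts level $t$ aborts rather than send more than $B_t$ bits in the whole execution. If it is listed, it is a member, its seat is its position in the list, and it runs Algorithm 2. Otherwise it relays messages until the final lap, and outputs the leader announced in that lap.

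A member at level $t$ uses the parameters
$$M=M_t,\qquad\rho=4(t+10),\qquad\kappa=c\Big\lceil\log\frac{M\log n}{\epsilon}\Big\rceil,\qquad b=2\lceil\log n\rceil+\kappa,$$
$$S=(M+3)(4\kappa M^3\rho^5+2)+2M^2b,\qquad L=cS,\qquad D=cM^2.$$
Let $\mathbb F=GF(2^b)$ and $\theta=\lfloor(m-1)/2\rfloor$. Fix distinct nonzero $\omega_1,\dots,\omega_m\in\mathbb F$, and put $\mathbf v_i=(\omega_i,\omega_i^2,\dots,\omega_i^\theta)$.

Let $a=\lceil m/2\rceil$ be the middle seat. The pairs of seats that share a key are
$$\mathcal P=\{(i,j):\ 1\le i\le a\le j\le m,\ i<j\}.$$
Each pair $(i,j)\in\mathcal P$ has two *strings*.

- Seat $i$ draws $U_{ij}$, a uniform polynomial of degree less than $D$ over $GF(2^L)$. It has $DL$ bits.
- Seat $j$ draws $V_{ij}$, a uniform pair $(x,y)\in GF(2^L)^2$. It has $2L$ bits.

For $V=(x,y)$, let $\mathrm{Ext}(U,V)\in\mathbb F^\theta$ consist of the first $\theta b$ bits of $y\cdot U(x)$.

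> **Algorithm 2: Code for a member.** The algorithm has steps $0,\dots,m+3$, and **Pulse$(0)$ is called between every two consecutive steps**. In a delivery, a seat with no string to pass on sends the single bit $0$, called a *filler*.
>
> **Entry (step $0$).** Perform one challenge of length $4B_{t-1}+2\kappa$. Call Compare on the announcement.
>
> **First deliveries (one step for each $j=m,m-1,\dots,a$).** In one lap, every seat $i$ with $(i,j)\in\mathcal P$ adds $U_{ij}$. The strings are passed on until seat $j$ removes them.
>
> **Second deliveries (one step for each $i=a,a-1,\dots,1$).** In the first of two laps, every seat $j$ with $(i,j)\in\mathcal P$ adds $V_{ij}$. The strings reach seat $1$, and are passed on in the second lap until seat $i$ removes them.
>
> **Commitment (step $m+2$).** For each of its pairs, seat $i$ computes a key by applying Ext to the string it drew and the string it received. It draws a uniform *secret* $d_i\in\mathbb F$ and exchanges
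> $$d_i\mathbf v_i+(\text{the sum of its keys}).$$
> Let $\sigma$ be the sum of the resulting table.
>
> **Opening (step $m+3$).** Seat $i$ exchanges $d_i$ together with all the strings it drew, padded to a common even length. Let $\hat d_1,\dots,\hat d_m$ be the secrets in this table. It aborts unless $\sum_j\hat d_j\mathbf v_j=\sigma$ and the strings delivered to it match the table. It calls Compare on the table.
>
> The leader is $1+((z+r)\bmod n)$, where $z$ is $\sum_j\hat d_j$ read as a $b$-bit integer. In a final lap every member sends the leader, and outputs it.

The final message is written with $2\lceil\log n\rceil+1$ bits. All other messages of Algorithm 2 are fillers or have even length, so the relays recognize it.

The following is our main result.

**Theorem 4.1.** For every $k<n/2$ and $0<\epsilon\le\frac12$, `PulseLead` is an $\epsilon$-$k$-resilient FLE token protocol. Under every deviation of at most $k$ processors,
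$$\Pr(\text{outcome}\in A)\le\frac{|A|}n+\epsilon\qquad\text{for all }A\subseteq[n].$$
In an honest execution, each processor sends in expectation $O(M_0^{10}\log n)$ bits and $O\big(M_0\log\frac{M_0\log n}\epsilon\big)$ messages, where $M_0=O(\Delta^2\log\frac\Delta\epsilon)$. Its expected computation time is polynomial in $M_0\log n$.

### 4.1 Proof outline

With high probability, the honest volunteers of every level outnumber the remaining seats. We treat all other processors as adversaries. The entry challenge forces these volunteers to use the same level, since it is too long to pass through a processor at a lower level. The pulses then force them to hold the same announcement and the same opened table, and to perform the steps together.

Consider a pair $(i,j)$ of honest members. They cut the ring into two arcs, one carrying $U_{ij}$ and the other carrying $V_{ij}$. Deliveries go to the farthest destination first. Therefore, after $U_{ij}$ is drawn, seat $j$ forwards no other $U$-string, and all the $V$-strings together are much shorter than $U_{ij}$. After $V_{ij}$ is drawn, seat $i$ forwards no string at all. The two arcs communicate too little to distinguish the key from a random one.

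Once the keys are random, the commitment reveals only the sum of the vectors $d_i\mathbf v_i$ of the honest members. This amounts to $\theta$ linear equations. More than $\theta$ seats are honest, so the sum of their secrets stays hidden. At most $\theta$ seats are not, so $\sigma$ determines what those seats can open.

Appendix A contains the full resilience proof, and Appendix B computes the cost.

## 5 Communication Lower Bounds

**Theorem 5.1.**

1. Every FLE protocol on the ring has cost $\Omega(n\log n)$.
2. For $k<n/2$ and $\epsilon\le\frac1{10}$, every $\epsilon$-$k$-resilient FLE token protocol has cost $\Omega(n\sqrt\Delta)$.

Together with Theorem 4.1, this gives the following.

**Corollary 5.2.** For fixed $\delta,\epsilon>0$ and $k\le(\frac12-\delta)n$, the optimal cost of an $\epsilon$-$k$-resilient FLE protocol is $\Theta(n\log n)$. For $n^{-O(1)}\le\epsilon\le\frac1{10}$ and $k<n/2$, there is an $\epsilon$-$k$-resilient FLE token protocol of cost $n\,\mathrm{polylog}\,n$ if and only if $n-2k\ge n/\mathrm{polylog}\,n$.

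Fix an FLE protocol of finite cost $\mu n$. Entropy $\mathrm H$ and mutual information $\mathrm I$ refer to honest executions. The *transcript* of a link is the sequence of all messages sent on it. A transcript with $j$ bits has a prefix-free encoding of length $3j+1$. So its entropy is at most one plus three times its expected length.

**Lemma 5.3.** The transcripts of any two links almost surely determine the leader.

*Proof.* The links cut the ring into two arcs. Take two independent executions conditioned on given transcripts. Run the first arc with its tapes from the first execution, and the second arc with its tapes from the second. By induction on time, each arc receives a prefix of what it received before.

The mixed execution almost surely has a valid outcome, because we conditioned on events of positive probability. So both arcs terminate, each with its earlier output, and these outputs agree. ∎

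Assume now that the protocol is an $\epsilon$-$k$-resilient token protocol. The token crosses the links in a fixed order. Call each crossing a *hop*, and let hops carry the symbol $\emptyset$ once the token has stopped. The *history* of a link is the list of contents of its hops so far.

Any set of links cuts the ring into arcs. Prescribing the histories of these links imposes a separate condition on the tapes of each arc, and this condition involves only the two links of that arc. In particular, the tapes of the arcs remain independent. We call this the *product property*.

Let $O$ be the parity of the leader. Each of its values has probability at least $\frac13$, so $\mathrm H(O)>0.91$.

**Lemma 5.4.** Consider an arc of at most $k$ processors. Let $Y_1,\dots,Y_q$ be the contents of the first $q$ hops on its outgoing link, and let $X_i$ be the histories of its two links just before the hop of $Y_i$. Then
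$$\sum_{i=1}^q\mathrm I(O;Y_i\mid X_i)\le3\epsilon.$$

*Proof.* For $o\in\{0,1\}$, the arc deviates as follows. Its first processor makes all decisions, and the others pass them on. For $i\le q$ it samples $Y_i$ from the honest distribution given $X_i$ and $O=o$, and it aborts if this condition is impossible. For later hops it uses the honest distribution given the histories.

The arc must also terminate correctly. At the start and after each of its hops, it checks whether an honest execution with these histories has positive probability of bringing it no further message and requiring no further message from it. If so, the product property and fairness imply that the honest arc has almost surely terminated, with an output determined by the histories. The deviating arc then terminates with that output. (An arc that contains the origin makes its first check after its first hop.)

Define
$$Q=\prod_{i\le q}\frac{\Pr(Y_i\mid X_i,O)}{\Pr(Y_i\mid X_i)}.$$
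By the product property, the deviation multiplies by $Q$ the probability of every pair of honest transcripts with $O=o$. On these transcripts everyone terminates with the honest leader. So the deviation elects a leader of parity $o$ with probability at least $\mathbb E[Q\cdot\mathbf 1_{O=o}]$.

Give every member of the arc utility $1$ for such leaders and $0$ otherwise. Resilience bounds this probability by $\Pr(O=o)+\epsilon$. Summing over $o$ gives $\mathbb E[Q]\le1+2\epsilon$. By Jensen's inequality,
$$\sum_i\mathrm I(O;Y_i\mid X_i)=\mathbb E[\log Q]\le\log(1+2\epsilon)\le3\epsilon.\qquad∎$$

Assume $\Delta\ge5$. Let $w=n-2k$ and $N=\lfloor(k-1)/w\rfloor\ge(\Delta-3)/2$. Number the links cyclically in the direction of the ring. By averaging, there is an $e$ such that links $e$ and $e+k$ together carry at most $2\mu$ bits in expectation. Put
$$e_i=e+iw,\qquad f_i=e+k+iw\qquad(0\le i\le N).$$
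The links $e_0,\dots,e_N,f_0,\dots,f_N$ are distinct and lie in this cyclic order. We consider the $2N+1$ pairs
$$(e_0,f_0),\ (e_0,f_1),\ (e_1,f_1),\ (e_1,f_2),\ \dots,\ (e_N,f_N),$$
numbered $0,\dots,2N$. The arc from $e_i$ to $f_i$ has $k$ processors, and so does the arc from $f_{i+1}$ to $e_i$.

**Lemma 5.5.** After any fixed number of hops, let $W_j$ be the histories of pair $j$, and let $J_j=\mathrm I(O;W_j)$. Then
$$\sum_{j<2N}|J_{j+1}-J_j|\le12\mu+7.$$

*Proof.* Let $\mathbf T=(T_1,\dots,T_{2N+2})$ be the histories of the chosen links, in cyclic order. Expand $\mathrm H(\mathbf T)$ by the chain rule, in the order of the hops. By the product property, the term of a hop on link $i$ is unchanged if we condition only on the earlier hops of links $i-1$ and $i$. Conditioning on all of $T_{i-1}$ can only decrease it. Hence, with cyclic indices,
$$\mathrm H(\mathbf T)\ge\sum_i\mathrm H(T_i\mid T_{i-1}).$$

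Passing from $W_j$ to $W_{j+1}$ replaces one link by the next chosen link, and no link is introduced twice. Therefore
$$\sum_j\mathrm H(W_{j+1}\mid W_j)\le\mathrm H(\mathbf T).$$
The chain rule also gives
$$\sum_j\mathrm H(W_{j+1}\mid W_j,O)\ge\mathrm H(\mathbf T\mid W_0,O)\ge\mathrm H(\mathbf T)-\mathrm H(W_0)-1.$$
Subtracting, we get $\sum_j\mathrm I(O;W_{j+1}\mid W_j)\le\mathrm H(W_0)+1\le6\mu+3$.

Since $J_{j+1}-J_j\le\mathrm I(O;W_{j+1}\mid W_j)$, the increases of the sequence $J_j$ total at most $6\mu+3$. The sequence lies in $[0,1]$, so its decreases total at most $6\mu+4$. ∎

*Proof of Theorem 5.1.* Some two links together carry at most $2\mu$ bits in expectation. By Lemma 5.3, $\log n\le6\mu+2$. This proves part 1, and also part 2 for bounded $\Delta$.

For part 2, let *snapshot* $s$ be the moment just before the $s$-th hop over $e_0$ or $f_0$, and let snapshot $0$ be the start. Between consecutive snapshots the token crosses only $e$-links or only $f$-links among the chosen links, each at most once. The two cases alternate. Write $J_j^s$ for the value of $J_j$ at snapshot $s$.

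Let $R=\lceil200\mu\rceil$. By Markov's inequality, all transcripts are complete at snapshot $R$ with probability at least $0.99$. By Lemma 5.3 and Fano's inequality, $J_j^R\ge0.8$ for every $j$.

Let $\Phi_j$ be the sum of $J_j^{s+1}-J_j^s$ over those $s<R$ for which the token travels on the side of the $f$-links. Each nonzero term is the information about $O$ in one hop on the $f$-link of pair $j$, given the histories of the pair. Likewise, $J_j^R-\Phi_j$ is the corresponding sum for the $e$-link.

For even $j$ the $f$-link leaves an arc of $k$ processors, so $\Phi_j\le0.3$ by Lemma 5.4. For odd $j$ the $e$-link leaves such an arc, so $\Phi_j\ge J_j^R-0.3\ge0.5$. By Lemma 5.5,
$$0.4N\le\sum_{j<2N}|\Phi_{j+1}-\Phi_j|\le\sum_{s=0}^R\sum_{j<2N}|J_{j+1}^s-J_j^s|\le(R+1)(12\mu+7).$$
Thus $\mu=\Omega(\sqrt\Delta)$. ∎

**Remark.** We do not know whether part 2 holds for protocols that are not token protocols, or what the right power of $\Delta$ is. We have not optimized the exponents or constants of Theorem 4.1, and that theorem does not cover $\epsilon=0$.

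# Appendix

## A PulseLead is $\epsilon$-$k$-resilient

### A.1 Preliminaries and notation

Fix a deviation of at most $k$ processors. By averaging, we may assume that it is deterministic. Constants hidden by $O(\cdot)$ in this appendix do not depend on $c$. Since $M_t\ge2^{2^t}$, we have $\rho^5=O(M)$ at every level.

Let $\mathcal H_t$ be the set of honest volunteers at level $t$. These sets increase with $t$. An execution is **good** if the following hold for every level $t$.

1. $\frac12\min(M_t,n)<|\mathcal H_t|\le M_t$.
2. If $h\in\mathcal H_t$ accepts level $t$, no challenge of $h$ bypasses another processor of $\mathcal H_t$.
3. If two processors of $\mathcal H_t$ accept level $t$, neither their first calls of Compare nor their second calls collide.

**Lemma A.1.** Condition 1 fails at level $t$ with probability at most $\epsilon M_t^{-21}$. The execution is good with probability at least $1-\epsilon/2$.

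*Proof.* At the last level condition 1 always holds, since $k<n/2$. At any other level, $|\mathcal H_t|$ is a sum of independent indicators. Its mean is at least
$$(n-k)p_t=\frac M2\Big(1+\frac1\Delta\Big)\Big(1-\frac1{4\Delta}\Big)\ge\frac M2+\frac M{4\Delta},$$
and at most $np_t+1\le M-\frac M{8\Delta}$. By the Chernoff bound, condition 1 fails with probability at most $2\exp(-M/(192\Delta^2))$. This is at most $\epsilon M^{-21}$, because $M\ge c\Delta^2\log(\Delta/\epsilon)$.

Now fix volunteers that satisfy condition 1. A member performs $O(M\kappa)$ pulses, and hence $O(M^2\kappa)$ challenges, each of length at least $2\kappa$. By Lemma 3.1, condition 2 fails with probability $O(M^4\kappa2^{-\kappa})$. The inputs of Compare have length at most $B_t$ (Appendix B). By Lemma 3.3, condition 3 fails with probability $O(M^2B_t2^{-\kappa})$.

By the choice of $\kappa$, each of these two probabilities is at most $\epsilon/M$. Finally, $\sum_t3\epsilon/M_t\le\epsilon/2$. ∎

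From now on, fix volunteers that satisfy condition 1 at all levels, and fix some $h^*\in\mathcal H_0$.

**Lemma A.2.** Consider a good execution whose outcome is not `FAIL`, and let $t$ be the level accepted by $h^*$. All processors of $\mathcal H_t$ accept the same announcement and hold the same opened table. None of them enters a step of Algorithm 2 before all of them have finished the preceding step.

*Proof.* Every honest processor accepts an announcement and passes all its checks. Suppose that $g\in\mathcal H_t$ accepts level $t'$.

If $t'<t$, then $g$ sends at most $B_{t-1}$ bits, so the entry challenge of $h^*$ bypasses it. If $t'>t$, then $g$ and $h^*$ both lie in $\mathcal H_{t'}$. Thus $g$ is a member, and its entry challenge bypasses $h^*$. Both cases contradict condition 2. Hence all of $\mathcal H_t$ are members at level $t$, and they have the same $M,\kappa,\rho$.

Before its first pulse, a member sends $t+2$ messages in Algorithm 1 and four in step $0$. Between pulses it sends at most four. As $t+6=\rho/4-4$, Lemma 3.2 applies to every two processors of $\mathcal H_t$.

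By Lemma 3.3 their announcements are equal. They therefore have the same steps, separated by pulses with the same serial numbers. Lemma 3.2 applied to these pulses gives the claim about the steps. Lemma 3.3 applied to the second Compare gives the claim about the table. ∎

### A.2 Full resilience proof

Fix $A\subseteq[n]$ and a possible announcement $\alpha$, with level $t$, list length $m$ and offset $r$. Write $\mathcal H=\mathcal H_t$.

We define a **staged run** of the ring, with stages $s=0,\dots,m+2$. In stage $s$ the processors of $\mathcal H$ may not enter step $s+1$, and the ring runs until nothing else can happen. Each stage is finite, because an honest processor sends finitely many messages.

Let $F_\alpha$ be the event that, at the end of stage $0$, all of $\mathcal H$ have accepted $\alpha$ and finished step $0$. This event does not depend on the strings and secrets of $\mathcal H$, which have not yet been read. By Fact 2.3, it implies that $h^*$ accepts $\alpha$ in the real execution. So the events $F_\alpha$ are disjoint.

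Fix all randomness other than the strings and secrets of $\mathcal H$, in such a way that $F_\alpha$ holds. We identify the processors of $\mathcal H$ with their seats, which are distinct. Since $m\le\min(M,n)$, we have $|\mathcal H|>m/2$. Thus at least $\theta+1$ seats are in $\mathcal H$, and at most $\theta$ are not.

Any $\theta$ of the vectors $\mathbf v_i$ are linearly independent, by the Vandermonde determinant. So there is a linear map $\lambda:\mathbb F^\theta\to\mathbb F$ with
$$\lambda(\mathbf v_i)=1\qquad\text{for every seat }i\notin\mathcal H.$$

Let $\mathcal P_{\mathcal H}$ be the set of pairs of $\mathcal P$ with both seats in $\mathcal H$. We modify the staged run by *supplying* a key $K_{ij}$ for each such pair. Both seats use the supplied key in place of the one they would compute. The *true keys* are $K_{ij}=\mathrm{Ext}(U_{ij},V_{ij})$, with the strings as they were drawn.

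The run is **orderly** if, for every $s$, all of $\mathcal H$ have finished step $s$ by the end of stage $s$. In an orderly run, let $\sigma$ be the sum computed by $h^*$ in the commitment step, and define
$$z^*=\sum_{h\in\mathcal H}d_h+\lambda\Big(\sigma-\sum_{h\in\mathcal H}d_h\mathbf v_h\Big).$$
Let $\mathrm{Win}_\alpha$ be the event that the run is orderly and $1+((z^*+r)\bmod n)\in A$. The staged run stops before any processor of $\mathcal H$ opens its values.

**Lemma A.3.** Suppose that the real execution is good, its outcome is in $A$, and $h^*$ accepts $\alpha$. Then $F_\alpha$ holds, and $\mathrm{Win}_\alpha$ holds with the true keys.

*Proof.* By Lemma A.2, all of $\mathcal H$ hold the same opened table. Each of them checked both its own entry and the strings delivered to it. So the keys they computed for $\mathcal P_{\mathcal H}$ are the true keys, and supplying these keys does not change the execution.

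For any $s\le m+2$, consider the real execution just before the first processor of $\mathcal H$ enters step $s+1$. By Lemma A.2, all of $\mathcal H$ have finished step $s$. This partial execution obeys the restriction of stage $s$. By Fact 2.3, they have also finished step $s$ at the end of stage $s$, with the same values. Hence $F_\alpha$ holds and the run is orderly.

The opened secrets satisfy $\hat d_h=d_h$ for $h\in\mathcal H$, and $\sum_i\hat d_i\mathbf v_i=\sigma$. Therefore
$$\sum_{i\notin\mathcal H}\hat d_i=\lambda\Big(\sum_{i\notin\mathcal H}\hat d_i\mathbf v_i\Big)=\lambda\Big(\sigma-\sum_{h\in\mathcal H}d_h\mathbf v_h\Big).$$
So the sum that determines the leader is $z^*$. ∎

Next we show that the true keys may be replaced by independent ones. We first need a bound for two communicating parties.

**Lemma A.4.** Alice holds a uniform string $U$ and Bob holds an independent uniform string $V$, of the forms defined in Section 4. Let $\Pi(U,V)\in\{0,1\}$ be determined by the transcript of a deterministic protocol in which Alice sends at most $b_A$ bits and Bob sends at most $b_B$ bits. For $K\in\mathbb F^\theta$, put $\xi_K=\mathbf 1[\mathrm{Ext}(U,V)=K]-2^{-\theta b}$. Then
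$$\big|\mathbb E[\Pi\cdot\xi_K]\big|\le2^{b_B}\sqrt{D2^{-L}+2^{b_A-DL}}.$$

*Proof.* Pad the protocol so that the players send exactly $b_A$ and $b_B$ bits. Fix a candidate $\beta$ for the sequence of Bob's bits. Alice's answers to $\beta$ are a function $\phi(U)$ with at most $2^{b_A}$ values. The event that Bob sends $\beta$ and $\Pi=1$ is determined by $\phi(U)$ and $V$.

Fix a value of $\phi$ that has probability $\pi>0$, and let $U,U'$ be independent strings conditioned on this value. They are equal with probability $2^{-DL}/\pi$. If they differ, then $U(x)=U'(x)$ with probability at most $D2^{-L}$, and for every other $x$ the difference $yU(x)-yU'(x)$ is uniform. Under this conditioning we thus have
$$\mathbb E_V\sum_{K'}\big(\mathbb E_U\,\xi_{K'}\big)^2=\Pr\big(\mathrm{Ext}(U,V)=\mathrm{Ext}(U',V)\big)-2^{-\theta b}\le D2^{-L}+2^{-DL}/\pi.$$

Apply the Cauchy–Schwarz inequality twice, summing over the values of $\phi$. The contribution of $\beta$ to $\mathbb E[\Pi\xi_K]$ has absolute value at most
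$$\sum\pi\sqrt{D2^{-L}+2^{-DL}/\pi}\le\sqrt{D2^{-L}+2^{b_A-DL}}.$$
There are $2^{b_B}$ candidates $\beta$. ∎

**Lemma A.5.** Let $(i,j)\in\mathcal P_{\mathcal H}$. Fix all secrets, all strings other than $U=U_{ij}$ and $V=V_{ij}$, and all other supplied keys. Replacing the true key $K_{ij}$ by an independent uniform key changes the probability of $\mathrm{Win}_\alpha$ by at most $2^{-S}$.

*Proof.* For a fixed supplied value $K$, let $\Pi_K(U,V)$ be the indicator of $\mathrm{Win}_\alpha$. We describe a two-party protocol for it.

Alice simulates the processors after $i$, up to and including $j$. Bob simulates the processors after $j$, up to and including $i$. With the key supplied, $i$ uses $U$ only by writing it in one outgoing message. Bob leaves that place blank and Alice fills it in. In the same way, Bob fills in $V$ in the message of $j$.

Let $u$ be the step that delivers $U$, and let $v>u$ be the step that delivers $V$.

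- Stages before $u$ involve neither string. Each player simulates the entire ring alone.
- Stages $u,\dots,v-1$ do not involve $V$. Alice simulates the entire ring, and reports the messages of $j$ so that Bob can follow his half.
- From stage $v$ on, the players take turns, starting with Alice in each stage. In a turn, a player runs their half as far as possible and reports the new messages of $j$ or of $i$, respectively. The stage ends when Bob has nothing to report.

By Fact 2.3, this simulates the staged run. After each stage, the players tell each other whether their processors in $\mathcal H$ have finished the step. If not, they stop with output $0$. At the end, the player who simulates $h^*$ computes $z^*$ and announces the result.

We now count bits. A member sends at most $4\kappa M^3\rho^5$ bits in a pulse. So $S$ bounds all that it sends in the $m+3$ separating pulses, in fillers, and in the commitment step.

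If stage $u$ is reached, $j$ has finished step $u-1$. The remaining first deliveries have destinations at most $j$, so $j$ sends only fillers in them. In the second deliveries it sends at most $M^2$ strings of $2L$ bits each.

If stage $v$ is reached, $i$ has finished step $v-1$. The remaining deliveries have destinations at most $i$. If $i<a$, it sends only fillers in them. If $i=a$, it also sends $V$-strings that it drew itself. These are fixed and known to Alice, so Bob reports each of them with a constant number of bits.

Delimiting messages, turns and stages changes these bounds by a constant factor, since messages are nonempty and there are fewer than $S$ stages. Thus
$$b_A=O(S+M^2L),\qquad b_B=O(S).$$

The change in probability is $|\sum_K\mathbb E[\Pi_K\xi_K]|$. There are at most $2^S$ values of $K$, and $D\le2^S$. Since $D=cM^2$, for large $c$ we have $b_A\le DL-L$. By Lemma A.4, the change is at most $2^{O(S)-L/2}$. As $L=cS$, this is at most $2^{-S}$. ∎

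**Lemma A.6.** If all supplied keys are independent and uniform, then $\Pr(\mathrm{Win}_\alpha)\le|A|/n+2^{-\kappa}$.

*Proof.* The graph $(\mathcal H,\mathcal P_{\mathcal H})$ is connected. Indeed, if $a\in\mathcal H$, then $a$ is adjacent to every other vertex. Otherwise $\mathcal H$ has seats on both sides of $a$, because each side has at most $m/2$ seats, and the graph is complete bipartite.

Fix all strings. The run depends on the secrets and the supplied keys only through the values
$$w_h=d_h\mathbf v_h+(\text{the sum of the keys supplied to }h),\qquad h\in\mathcal H.$$
The field has characteristic $2$ and the graph is connected. So the sums of the supplied keys are uniform among the tuples whose total is zero. Hence, given the secrets, $(w_h)$ is uniform among the tuples whose total is $\sum_hd_h\mathbf v_h$.

Since $|\mathcal H|\ge\theta+1$, the vectors $(1,\mathbf v_h)$ span $\mathbb F^{\theta+1}$. Therefore $\sum_hd_h$ is uniform and independent of $\sum_hd_h\mathbf v_h$, and so it is independent of $(w_h)$.

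The tuple $(w_h)$ determines whether the run is orderly, and if so it determines $\sigma$. In that case
$$z^*=\sum_hd_h+\lambda\Big(\sigma-\sum_hw_h\Big)$$
is uniform in $\mathbb F$, given $(w_h)$. Each leader then has probability at most $1/n+2^{-b}$, and $n2^{-b}\le2^{-\kappa}$. ∎

*Proof of Theorem 4.1 (resilience).* Replace the at most $M^2$ true keys by uniform keys, one at a time. By Lemmas A.5 and A.6, given any fixing under which $F_\alpha$ holds, the probability of $\mathrm{Win}_\alpha$ with the true keys is at most
$$\frac{|A|}n+2^{-\kappa}+M^22^{-S}\le\frac{|A|}n+\frac\epsilon2.$$

The events $F_\alpha$ are disjoint. By Lemma A.3, the probability that the execution is good and its outcome is in $A$ is therefore at most $|A|/n+\epsilon/2$. This holds for every choice of volunteers that satisfies condition 1. Lemma A.1 now gives $\Pr(\text{outcome}\in A)\le|A|/n+\epsilon$.

For a rational utility $f$, apply this to the sets $A_x=\{j\in[n]:f(j)>x\}$:
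$$\mathbb E[f]=\int_0^1\Pr(\text{outcome}\in A_x)\,dx\le\frac1n\sum_{j\in[n]}f(j)+\epsilon.$$
By fairness, proved next, the first term is the expected utility in an honest execution. ∎

## B Fairness and Cost of PulseLead

*Proof of Theorem 4.1 (fairness and cost).* Suppose that everyone is honest. The protocol is a sequence of laps that start at the origin, so it is a token protocol. Selection succeeds at the last level, if not before.

We first check that the cap $B_t$ is never reached. Since $M\ge\log\frac1\epsilon$, we have $\kappa=O(c(M+\log\log n))$, where the hidden constants are again independent of $c$. Hence
$$S=O(cM^6\log n),\qquad DL=O(c^3M^8\log n).$$
Each link carries the following traffic.

| Part of the protocol | Bits |
|---|---|
| Selection and final lap | $O(M\log n)$ |
| Both calls of Compare | $O(M^5\kappa^2)=O(c^2M^7\log n)$ |
| Separating pulses, fillers and commitment | at most $S$ |
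| Deliveries and opened table | $O(M^2DL)=O(c^3M^{10}\log n)$ |
| Entry challenge | at most $2M(4B_{t-1}+2\kappa)\le8B_t/M^4+4M\kappa$ |

For large $c$ the total is less than $B_t$. The same bound holds for the lengths of the announcement and of the opened table.

Every key is added twice in the commitment step, so $\sigma=\sum_id_i\mathbf v_i$ and all checks pass. The offset $r$ is uniform and independent of the secrets. So all processors output the same leader, and this leader is exactly uniform.

Apply Lemma A.1 with the empty coalition. The protocol goes beyond level $t$ with probability at most $M_t^{-21}$. We now absorb $c$ into the constants. Since $B_{t+1}=O(M_t^{20}\log n)$, the expected number of bits on a link is at most
$$B_0+\sum_tM_t^{-21}B_{t+1}=O(M_0^{10}\log n).$$

An execution that ends at level $t$ has $O(\rho^3M\kappa)$ laps. The same summation gives $O\big(M_0\log\frac{M_0\log n}\epsilon\big)$ expected laps.

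Apart from sampling and bookkeeping, the local computation is arithmetic in binary fields of degree $\mathrm{poly}(M\log n)$, and such fields can be constructed in polynomial time [16]. The probability of going beyond level $t$ is at most $2\exp(-M_t/(192\Delta^2))$. So the expected computation time is polynomial in $M_0\log n$. ∎
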